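\documentclass{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\DT}{\Delta t}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\GG}{\mathsf{G}}
\newcommand{\DD}{\mathsf{D}}
\newcommand{\ua}{\underline{a}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp conditions for optimal multigrid preconditioning of implicit schemes for degenerate parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyse the linear systems of backward Euler finite difference schemes for $u_t=\nabla\cdot(D(u)\nabla u)$, with $D\ge0$ continuous and nondecreasing, on uniform periodic grids in any dimension. The matrices are evaluated at the solution of a time step with arbitrary nonnegative data. For arithmetic averaging of $D$, the standard V-cycle for the frozen-coefficient matrix contracts uniformly in the mesh size, the time step and the data if and only if $D$ is doubling, that is, $D(2s)\le CD(s)$. The mechanism is that an implicit step forces its own diffusivity to satisfy a Muckenhoupt condition below the local diffusion length. For $D(s)=ms^{m-1}$ with $m\ge2$, the same cycle preconditions the Jacobian with uniformly bounded condition number if and only if $m<5$, and in that range GMRES converges at a uniform rate. For integral averaging of $D$, a diagonal scaling makes the cycle an optimal conjugate gradient preconditioner for every doubling $D$. We assume no regularity of the solution and no relation between time step and mesh size.

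\noindent{\bf AMS SC: 65M55, 65F08, 65F10 (35K65, 42B25)}
\end{abstract}

\section{Introduction}

This paper concerns nonnegative solutions of
\begin{equation}\label{eq:pde}
\frac{\partial u}{\partial t}=\nabla\cdot(D(u)\nabla u),
\end{equation}
where $D\ge0$ is continuous, nondecreasing and not identically zero. The model case is the porous medium equation, $D(u)=mu^{m-1}$, whose solutions have free boundaries and are not smooth there \citep[see][]{Vaz}. Implicit methods allow long time steps for \eqref{eq:pde}. To profit from this, one wants to solve their linear systems at a cost proportional to the number $N$ of unknowns.

\citet{DSS} combine backward Euler, finite differences and Newton's method. They split the Jacobian as $F'=X+Y$, where $X$ is the symmetric matrix obtained by freezing the diffusivity. In their experiments a standard V-cycle needs a bounded number of iterations, and so does GMRES preconditioned by $X$ or by a V-cycle. Their explanation is that $X$ is a shifted weighted Laplacian and $Y$ is a term of lower order. The supporting estimates require $\DT$ proportional to $h$ and a regular solution. Related arguments, based on the asymptotic distribution of the spectrum, appear in \citet{Sem} and, for the Richards equation, in \citet{BDDF}.

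Neither half of this explanation is automatic in the degenerate case. For a general positive vector $u$, the V-cycle for $X(u)$ can be arbitrarily slow. Moreover, where $D(u)$ behaves like a power of the distance to a free boundary, $Y$ scales exactly like the diffusion part of $X$.

The published multigrid theory does not settle the matter. \citet{GSS} prove multilevel norm equivalences for weights in the Muckenhoupt class $A_1$. \citet{CNOS} treat the V-cycle for $A_2$ weights, with a bound that depends on the number of levels. Reaction terms are covered by \citet{OR} for constant coefficients and by \citet{KXZ} for jumps resolved by the coarse mesh. Our weights may be arbitrarily small on large sets, so they lie uniformly in no Muckenhoupt class, and no coarse mesh resolves the free boundary. Randomised graph algorithms invert $X$ in nearly linear time \citep{ST}, but give no information on the V-cycle or on the Jacobian.

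Our starting point is that $u$ is not a general vector. A solution of an implicit step with nonnegative data satisfies $X(u)u\ge0$, so it is a positive supersolution of the very matrix that it defines. We call such a state admissible. From this inequality alone we obtain three results on uniform periodic grids, in every dimension, uniformly in $h$, $\DT$ and the admissible state.
\begin{enumerate}
\item With the arithmetic averaging of \citet{DSS}, the standard V-cycle for $X(u)$ contracts uniformly \emph{if and only if} $D(2s)\le CD(s)$ for all $s>0$ (Theorems \ref{th:mg} and \ref{th:doubling}).
\item For the same scheme and $D(s)=ms^{m-1}$, $m\ge2$, the Jacobian preconditioned by $X$, or by one cycle for $X$, is uniformly well conditioned \emph{if and only if} $m<5$ (Theorems \ref{th:jac} and \ref{th:five}). In this range GMRES converges at a uniform rate in the norm defined by the preconditioner. The solver tests of \citet{DSS} use $m=2$ and $m=4$.
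\item With integral averaging, a diagonally scaled Jacobian is symmetric and spectrally equivalent to $X$ for every doubling $D$ (Theorem \ref{th:scaled}). In particular the barrier $m=5$ disappears.
\end{enumerate}
Every computed time level is admissible, but an arbitrary Newton iterate need not be. For integral averaging we therefore also describe a globally convergent outer iteration all of whose iterates are admissible.

Several tools are classical. That positive supersolutions are $A_1$ weights is a form of the weak Harnack inequality \citep[see][]{HKM}. Our Hardy inequality is a ground state representation \citep[see][]{FS}. The cycle is analysed as a subspace correction method \citep{Xu,XZ}, using summation over level sets of the weight as in \citet{CWW}, almost orthogonality, and a Carleson embedding argument \citep[see][]{Stein}.

Section \ref{sec:scheme} introduces the schemes and derives two consequences of admissibility. Section \ref{sec:lin} contains the convergence results, and Section \ref{sec:sharp} the examples that show their sharpness. Section \ref{sec:bc} treats no-flux conditions and, under a restriction, Dirichlet conditions. Section \ref{sec:end} lists what remains open.

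\section{The implicit schemes}\label{sec:scheme}

\subsection{Finite difference discretization}

We work on the grid $(\Z/n\Z)^d$ with $n=2^{J+4}$, $J\ge1$, $h=1/n$ and $N=n^d$. Grid functions are also regarded as periodic functions on $\Z^d$. The Euclidean product and norm are $\ip{\cdot}{\cdot}$ and $\|\cdot\|$, and $\|w\|_X^2=\ip{Xw}{w}$. With $\mu=\DT/h^2$, set
\[
(X(u)w)_x=w_x+\sum_{y\sim x}a_{xy}(w_x-w_y),\qquad a_{xy}=\mu D_{xy},
\]
where $y\sim x$ denotes nearest neighbours. Let $\Phi(s)=\int_0^sD$. The two main choices of $D_{xy}$ are the arithmetic mean and the integral mean,
\[
D_{xy}=\frac{D(u_x)+D(u_y)}2,\qquad D_{xy}=\frac{\Phi(u_x)-\Phi(u_y)}{u_x-u_y},
\]
the latter being $D(u_x)$ when $u_x=u_y$. Given the previous time level $f\ge0$, $f\ne0$, one step consists in solving
\begin{equation}\label{eq:step}
F(u):=X(u)u-f=0 .
\end{equation}
Since $X(u)^{-1}$ is a stochastic matrix, Brouwer's theorem gives a solution with $0\le u\le\|f\|_\infty$. If $D>0$ on $(0,\infty)$, every nonnegative solution is strictly positive: at a zero with a positive neighbour we would have $(X(u)u)_x<0$.

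Put $G(s)=\Phi(s)/s$. The doubling condition $D(2s)\le CD(s)$ is equivalent to the existence of $m\ge2$ such that
\begin{equation}\label{eq:H1}
sD(s)\le m\Phi(s)\qquad(s>0).
\end{equation}
One implication follows from $\Phi(s)\ge\frac s2D(\frac s2)$. Conversely, \eqref{eq:H1} says that $\Phi(s)/s^m$ is nonincreasing, so $D(2s)\le mG(2s)\le m2^{m-1}D(s)$. Under \eqref{eq:H1}, $D$ is positive on $(0,\infty)$. Since $\Phi$ is convex, for $0<s<t$ we have
\begin{gather}
G(t)\le\frac{\Phi(t)-\Phi(s)}{t-s}\le D(t)\le mG(t),\label{eq:secant}\\
1\le\frac{G(t)}{G(s)}\le\min\Big\{\Big(\frac ts\Big)^{m-1},\Big(\frac{\Phi(t)}{\Phi(s)}\Big)^{1-1/m}\Big\}.\label{eq:growth}
\end{gather}
For the multigrid analysis, the only property of the symmetric coefficients $D_{xy}$ that we need is
\begin{equation}\label{eq:H2}
\kappa^{-1}\le\frac{D_{xy}}{\max\{D(u_x),D(u_y)\}}\le\kappa .
\end{equation}
Under \eqref{eq:H1} both means satisfy this with $\kappa=m$. Condition \eqref{eq:H2} also allows a permeability factor that is bounded above and below but otherwise arbitrary.

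Conditions \eqref{eq:H1} and \eqref{eq:H2} are unchanged when $D$ is multiplied by a constant. \emph{Until the end of Section \ref{sec:lin} we absorb $\mu$ into $D$}, so that $a_{xy}=D_{xy}$.

\subsection{Admissible states}

\begin{definition}
Let $\Lambda\ge1$. A state $u>0$ is \emph{$\Lambda$-admissible} if
\begin{equation}\label{eq:adm}
\Lambda u_x+\sum_{y\sim x}a_{xy}(u_x-u_y)\ge0\qquad\text{for all }x .
\end{equation}
\end{definition}

The $1$-admissible states are exactly the positive solutions of \eqref{eq:step} with nonnegative data. Any approximate solution $u>0$ with $F(u)\ge-(\Lambda-1)u$ is $\Lambda$-admissible.

Write $\nabla_jw(x)=w(x+\ee_j)-w(x)$, and let $a_j(x)$ be the coefficient of the edge $\{x,x+\ee_j\}$. A cube of side $r$ is a translate of $\{0,\dots,r-1\}^d$, and $\langle\cdot\rangle_Q$ is the average over a cube $Q$. Set $\bar a=\max_ja_j$ and $\ua(Q)=\min_{x\in Q}\min_ja_j(x)$.

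We use the heat kernel bound of \citet[Theorem 1.7]{Del} in the following special case. Let $(Lw)_x=\sum_{y\sim x}b_{xy}(w_x-w_y)$ on $\Z^d$, with symmetric $b_{xy}\in[b_0,b_1]$, $b_0>0$, and let $P=I-L/(4db_1)$. There is $c=c(d,b_1/b_0)>0$ such that
\begin{equation}\label{eq:heat}
P^{dr^2}(x,y)\ge c\,r^{-d}\quad\text{whenever $x,y$ lie in a cube of side $r$.}
\end{equation}

\begin{proposition}\label{prop:A1}
Assume \eqref{eq:H1} and \eqref{eq:H2}, and let $u$ be $\Lambda$-admissible. With $p=m/(m-1)$ and $K=K(d,m,\kappa,\Lambda)$,
\begin{equation}\label{eq:A}
\langle\bar a^{\,p}\rangle_Q^{1/p}\le K\big(\ua(Q)+r^2\big)\quad\text{for every cube $Q$ of side $r\ge1$.}
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:secant} and \eqref{eq:H2}, $a_{xy}$ is comparable to $\max\{G(u_x),G(u_y)\}$. After enlarging the side of the cube by one, it thus suffices to prove
\begin{equation}\label{eq:Avertex}
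\langle G(u)^p\rangle_Q\le C\max\{G(u_*),r^2\}^p,\qquad u_*=\min_Qu .
\end{equation}
This is trivial if $G<r^2$ on $[u_*,\infty)$. Otherwise let $s\ge u_*$ be the smallest number with $G(s)\ge r^2$, so that $G(s)=\max\{G(u_*),r^2\}$. Define
\[
\tilde v=\Phi(u)+\Phi(s).
\]
Then $u\le r^{-2}\tilde v$ on the whole grid. Indeed, $u_x\le\Phi(u_x)/r^2$ if $u_x\ge s$, and otherwise $u_x\le s\le\Phi(s)/r^2$.

By \eqref{eq:secant} and \eqref{eq:H2}, $a_{xy}(u_x-u_y)=b_{xy}(\tilde v_x-\tilde v_y)$ with symmetric $b_{xy}\in[\kappa^{-1},\kappa m]$. Hence \eqref{eq:adm} gives $L\tilde v\ge-\Lambda r^{-2}\tilde v$. It follows that $P\tilde v\le(1+Cr^{-2})\tilde v$ and $P^{dr^2}\tilde v\le C\tilde v$. Evaluate the last inequality at a point of $Q$ where $u=u_*$. There $\tilde v\le2\Phi(s)$, so \eqref{eq:heat} yields $\langle\tilde v\rangle_Q\le C\Phi(s)$.

Finally, \eqref{eq:growth} gives $G(u_x)^p\le G(s)^p\,\tilde v_x/\Phi(s)$ for all $x$. Averaging over $Q$ proves \eqref{eq:Avertex}.
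\end{proof}

\begin{remark}
On cubes smaller than the local diffusion length, that is, when $r^2\le\ua(Q)$, \eqref{eq:A} is the $A_1$ condition for $\bar a^{\,p}$. On larger cubes it says that the identity in $X$ controls the diffusion. Condition \eqref{eq:A} also holds, without admissibility, in the regime of \citet{DSS}: if $\DT\le Ch$ and the unscaled diffusivity is Lipschitz in space, its scaled version varies by $O(r)$ over $Q$.
\end{remark}

The second consequence of admissibility is a Hardy inequality. Orient each edge $\{x,y\}$ arbitrarily and, for a positive grid function $t$, write
\[
[w]=w_x-w_y,\qquad\zeta(t,w)=\frac{t_yw_x-t_xw_y}{\sqrt{t_xt_y}} .
\]
Sums of such expressions run over all edges.

\begin{lemma}\label{lem:hardy}
Let $c_{xy}\ge0$ be symmetric and suppose that $t>0$ satisfies $V_xt_x+\sum_{y\sim x}c_{xy}(t_x-t_y)\ge0$ for all $x$. Then, for every $w$,
\[
\sum c_{xy}\,\zeta(t,w)^2\le\sum c_{xy}[w]^2+\sum_xV_xw_x^2 .
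\]
In particular, if $u$ is $\Lambda$-admissible,
\begin{equation}\label{eq:hardy}
\sum a_{xy}\,\zeta(u,w)^2\le\Lambda\|w\|_X^2 .
\end{equation}
\end{lemma}

\begin{proof}
Multiply the hypothesis by $w_x^2/t_x$, sum over $x$, and use the identity $[t]\,[w^2/t]=[w]^2-\zeta(t,w)^2$.
\end{proof}

\section{Algorithms for the linear systems}\label{sec:lin}

\subsection{The multigrid V-cycle}

An index $\alpha=(\ell,z)$ consists of a level $0\le\ell\le J$ and a node $z$ of the grid of spacing $r=2^\ell$. In a sum over $\alpha$, the symbols $\ell$, $z$ and $r$ always refer to $\alpha$. The functions
\[
\varphi_\alpha(x)=\prod_{j=1}^d\big(1-|x_j-z_j|/r\big)_+
\]
of level $\ell$ span a space $V_\ell$, and $V_0\supset\dots\supset V_J$. The coarse matrices are the Galerkin matrices of $X$ in these bases. This is the usual combination of multilinear interpolation and full weighting.

The cycle performs one smoothing step on each of the levels $0,\dots,J-1$ and then solves exactly on level $J$, which has $16^d$ unknowns. The smoother is Gauss--Seidel in any order, or Jacobi with a fixed damping parameter $0<\vartheta<2^{1-d}$. Let $E$ be the error propagation matrix and $E^*$ its adjoint in the $X$ product. The symmetric cycle defines a symmetric preconditioner $B$ through $I-BX=E^*E$. Both the setup and the application of a cycle cost $O(N)$.

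In this subsection we assume only that $a_{xy}\ge0$ satisfies \eqref{eq:A} for some $p\in(1,2]$. The constants in $\lesssim$ and $\simeq$ depend on $d,p,K,\vartheta$. Let $Q_\alpha$ and $3Q_\alpha$ be the closed max-norm balls with centre $z$ and radii $4r$ and $12r$. Put
\[
\omega_\alpha=\ua(Q_\alpha)+r^2,\qquad d_\alpha=\|\varphi_\alpha\|_X^2 .
\]
We have $\|\varphi_\alpha\|^2\simeq r^d$, $\|\nabla_j\varphi_\alpha\|^2\simeq r^{d-2}$ and $|\nabla_j\varphi_\alpha|\le1/r$. Together with \eqref{eq:A} this gives
\begin{equation}\label{eq:diag}
\sum_{x\in3Q_\alpha}\bar a(x)\lesssim r^d\omega_\alpha,\qquad d_\alpha\simeq r^{d-2}\omega_\alpha .
\end{equation}
For $\chi=\sum\chi_\alpha\varphi_\alpha\in V_\ell$ define $|\chi|_\ell^2=\sum d_\alpha\chi_\alpha^2$ if $\ell<J$, and $|\chi|_J=\|\chi\|_X$.

Three lemmas prepare the convergence theorem.

\begin{lemma}\label{lem:bessel}
Let $\psi_\alpha$ be supported in $Q_\alpha$ and satisfy
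\[
\sum_x\psi_\alpha=0,\qquad|\psi_\alpha|\lesssim r^{-d/2},\qquad\sum_x|\nabla\psi_\alpha|\lesssim r^{d/2-1}.
\]
Then $\sum_\alpha\ip{\psi_\alpha}{g}^2\lesssim\|g\|^2$ for all $g$. Equivalently, $\|\sum c_\alpha\psi_\alpha\|^2\lesssim\sum c_\alpha^2$.
\end{lemma}

\begin{proof}
Consider the block of the Gram matrix that couples spacings $r\ge r'$. Since $\psi_{\alpha'}$ has zero sum, the $\ell^1$ Poincar\'e inequality on $Q_{\alpha'}$ gives
\[
|\ip{\psi_\alpha}{\psi_{\alpha'}}|\lesssim r'^{\,1-d/2}\sum_{Q_{\alpha'}}|\nabla\psi_\alpha| .
\]
Cubes of one level have bounded overlap, so the sum over $\alpha'$ is $\lesssim(r'/r)^{1-d/2}$. The size bounds show that the sum over $\alpha$ is $\lesssim(r'/r)^{d/2}$. By Schur's test the block has norm $\lesssim(r'/r)^{1/2}$. Summing a geometric series bounds the Gram matrix.
\end{proof}

A \emph{cell} of level $\ell$ is a set $z+[0,r)^d$ with $z$ a node of that level. Any two cells are nested or disjoint. The function $\nabla_j\varphi_\alpha$ is supported in the $2^d$ cells of level $\ell$ that make up $z+[-r,r)^d$, and it is multi-affine on each of them.

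\begin{lemma}\label{lem:weighted}
For every $j$ and $g$,
\[
\sum_\alpha d_\alpha^{-1}\ip{a_j\nabla_j\varphi_\alpha}{g}^2\lesssim\sum_xa_jg^2 .
\]
\end{lemma}

\begin{proof}
By duality it suffices to show that
\[
\sum_xa_j\Big(\sum_\alpha c_\alpha\nabla_j\varphi_\alpha\Big)^2\lesssim\sum_\alpha d_\alpha c_\alpha^2 .
\]
For integers $t\ge0$ let $\mathcal F_t=\{\alpha:2^t\le\omega_\alpha<2^{t+1}\}$ and $g_t=\sum_{\mathcal F_t}c_\alpha\nabla_j\varphi_\alpha$. Lemma \ref{lem:bessel} applies to the functions $r^{1-d/2}\nabla_j\varphi_\alpha$. With \eqref{eq:diag} it gives
\begin{equation}\label{eq:gt}
2^t\|g_t\|^2\lesssim\sum_{\alpha\in\mathcal F_t}d_\alpha c_\alpha^2 .
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\sum_xa_j^p\,g_t^2\lesssim2^{tp}\|g_t\|^2 .
\end{equation}
Mark the $2^d$ cells belonging to each $\alpha\in\mathcal F_t$. By \eqref{eq:diag}, a marked cell $R$ has $\ua(R)\lesssim2^t$, and its squared side is below $2^{t+1}$. Starting from the maximal marked cells, repeatedly subdivide every cell that strictly contains a marked cell. The resulting cells $R$ are disjoint and cover the support of $g_t$.

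Each final cell $R$ is either marked, or has a parent that contains a marked cell and is contained in a marked cell. Applying \eqref{eq:A} to $R$ or to its parent gives $\langle a_j^p\rangle_R\lesssim2^{tp}$. Every marked cell that meets $R$ contains $R$, so $g_t$ is multi-affine on $R$. Hence $\max_Rg_t^2\lesssim\langle g_t^2\rangle_R$, and summation over $R$ proves \eqref{eq:claim}.

Now let $\epsilon=p-1\in(0,1]$. At a point where $a_j>0$, set $\lambda_t=\max\{a_j/2^t,2^t/a_j\}^\epsilon$. Then $\sum_t\lambda_t^{-1}\lesssim1$ and $a_j\lambda_t\le2^{-t\epsilon}a_j^p+2^t$. By the Cauchy--Schwarz inequality,
\[
a_j\Big(\sum_tg_t\Big)^2\lesssim\sum_t\big(2^{-t\epsilon}a_j^p+2^t\big)g_t^2 .
\]
Sum over $x$ and use \eqref{eq:claim} and \eqref{eq:gt}.
\end{proof}

Define $\bar w_\alpha=r^{-d}\ip{\varphi_\alpha}{w}$ and $\Pi_\ell w=\sum\bar w_\alpha\varphi_\alpha$, the sum running over level $\ell$. Note that $\Pi_0=I$. We decompose $w=\sum_\ell w_\ell$ with $w_\ell=(\Pi_\ell-\Pi_{\ell+1})w$ for $\ell<J$ and $w_J=\Pi_Jw$.

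\begin{lemma}\label{lem:dec}
For every $w$,
\begin{gather}
\sum_{\ell=0}^J|w_\ell|_\ell^2\lesssim\|w\|_X^2,\label{eq:I}\\
\sum_\alpha d_\alpha^{-1}\ip{X\varphi_\alpha}{w-\Pi_\ell w}^2\lesssim\|w\|_X^2 .\label{eq:II}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: coarse differences.} Put
\[
\gamma_{\alpha,j}=\frac{\bar w_{\ell,z+r\ee_j}-\bar w_{\ell,z}}r=\ip{\chi_{\alpha,j}}{\nabla_jw},\qquad
\chi_{\alpha,j}=r^{-d-1}\sum_{i=0}^{r-1}\varphi_\alpha(\cdot-i\ee_j).
\]
The function $\chi_{\alpha,j}$ is a probability vector bounded by $r^{-d}$. Let $\sigma_\alpha$ be the maximum of $|\gamma_{\beta,j}-\gamma_{\alpha,j}|$ over all $j$ and all nodes $\beta$ of level $\ell$ within max-norm distance $2r$ of $z$. For these $\beta$, $\chi_{\beta,j}$ is supported in $Q_\alpha$.

Lemma \ref{lem:bessel}, applied to $r^{-d/2}(\varphi_{\ell,z+r\ee_j}-\varphi_{\ell,z})$, gives
\begin{equation}\label{eq:gamma}
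\sum_\alpha r^{d+2}|\gamma_\alpha|^2\lesssim\|w\|^2 .
\end{equation}
The lemma also applies to $r^{d/2}(\chi_{\beta,j}-\chi_{\alpha,j})$, for each of the finitely many positions of $\beta$ relative to $\alpha$. Taking for $g$ the restriction of $\nabla_jw$ to $\{a_j>t\}$, we find for each $t>0$
\[
\sum_{\alpha:\,\ua(Q_\alpha)>t}r^d\sigma_\alpha^2\lesssim\sum_j\sum_{x:\,a_j(x)>t}|\nabla_jw|^2 .
\]
Integrate in $t$, and use \eqref{eq:gamma} for the part $r^2$ of $\omega_\alpha$. This yields
\begin{equation}\label{eq:sigma}
\sum_\alpha r^d\omega_\alpha\sigma_\alpha^2\lesssim\|w\|_X^2 .
\end{equation}

Let $\pi$ be a probability vector on the above nodes $\beta$, symmetric about $z$. It reproduces affine functions, so summing differences along coarse edges gives
\begin{equation}\label{eq:sym}
\Big|\bar w_\alpha-\sum_\beta\pi_\beta\bar w_\beta\Big|\le2dr\,\sigma_\alpha .
\end{equation}

\emph{Step 2: proof of \eqref{eq:I}.} For $\ell<J$, the value of $\Pi_{\ell+1}w$ at a node $z$ of level $\ell$ has the form $\sum\pi_\beta\bar w_\beta$, with
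\[
\pi_{(\ell,z')}=2^{-d}\sum_y\varphi_{\ell+1,y}(z)\,\varphi_{\ell+1,y}(z').
\]
Thus $|w_\ell(z)|\lesssim r\sigma_\alpha$, and \eqref{eq:diag} and \eqref{eq:sigma} bound the terms $\ell<J$ of \eqref{eq:I}.

The matrix $\Pi_J$ is symmetric and stochastic, so $\|\Pi_Jw\|\le\|w\|$. On any cell of level $\ell$, $\nabla_j\Pi_\ell w$ is a convex combination of the values $\gamma_{\beta,j}$ at vertices of the cell. By \eqref{eq:diag},
\[
\sum_xa_j|\nabla_j\Pi_Jw|^2\lesssim\sum_{\alpha\text{ of level }J}r^d\omega_\alpha\gamma_{\alpha,j}^2 .
\]
Jensen's inequality gives $r^d\ua(Q_\alpha)\gamma_{\alpha,j}^2\le\sum_{Q_\alpha}a_j|\nabla_jw|^2$. With bounded overlap and \eqref{eq:gamma} we obtain $\|\Pi_Jw\|_X\lesssim\|w\|_X$.

\emph{Step 3: reduction of \eqref{eq:II}.} Inequality \eqref{eq:sym} with $\pi_\beta=r^{-d}\ip{\varphi_\alpha}{\varphi_\beta}$ shows that
\[
|\ip{\varphi_\alpha}{w-\Pi_\ell w}|\lesssim r^{d+1}\sigma_\alpha\le r^{d-1}\omega_\alpha\sigma_\alpha .
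\]
On the support of $\nabla_j\varphi_\alpha$ we have $|\nabla_j\Pi_\ell w-\gamma_{\alpha,j}|\le\sigma_\alpha$. Therefore, by \eqref{eq:diag},
\begin{multline*}
\ip{X\varphi_\alpha}{w-\Pi_\ell w}=\sum_j\ip{a_j\nabla_j\varphi_\alpha}{\nabla_jw}\\
-\sum_j\gamma_{\alpha,j}\ip{a_j}{\nabla_j\varphi_\alpha}+O(r^{d-1}\omega_\alpha\sigma_\alpha).
\end{multline*}
Lemma \ref{lem:weighted} bounds the contribution of the first term to \eqref{eq:II}, and \eqref{eq:sigma} bounds that of the last. It remains to prove, for fixed $j$, that
\begin{equation}\label{eq:para}
\sum_\alpha\nu_\alpha\gamma_{\alpha,j}^2\lesssim\|w\|_X^2,\qquad\nu_\alpha=d_\alpha^{-1}\ip{a_j}{\nabla_j\varphi_\alpha}^2 .
\end{equation}

\emph{Step 4: proof of \eqref{eq:para}.} By \eqref{eq:diag}, $\nu_\alpha\lesssim r^d\omega_\alpha$. The indices with $\ua(Q_\alpha)<r^2$ are therefore covered by \eqref{eq:gamma}.

For $\lambda>0$ let $\mathcal G_\lambda$ be the set of the remaining indices with $|\gamma_{\alpha,j}|>\lambda$, and let $U$ be the union of their cubes $Q_\alpha$. By Vitali's covering lemma there is $\mathcal G'\subset\mathcal G_\lambda$ whose cubes are disjoint and whose tripled cubes cover $U$. Lemma \ref{lem:weighted} with $g=1_U$, followed by \eqref{eq:diag}, gives
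\[
\sum_{\mathcal G_\lambda}\nu_\alpha\lesssim\sum_Ua_j\lesssim\sum_{\mathcal G'}r^d\ua(Q_\alpha).
\]
Write $g=|\nabla_jw|$. For $\alpha\in\mathcal G_\lambda$ we have $\lambda<\lambda/2+r^{-d}\sum_{Q_\alpha\cap\{g>\lambda/2\}}g$. Consequently
\[
\sum_{\mathcal G_\lambda}\nu_\alpha\lesssim\frac1\lambda\sum_{\{g>\lambda/2\}}a_jg .
\]
Integration against $2\lambda\,d\lambda$ bounds the rest of \eqref{eq:para} by $C\sum a_jg^2$.
\end{proof}

\begin{theorem}\label{th:mg}
Assume \eqref{eq:H1} and \eqref{eq:H2}, and let $u$ be $\Lambda$-admissible. There is $\varrho<1$, depending only on $d,m,\kappa,\Lambda,\vartheta$, such that the cycles for $X=X(u)$ satisfy
\begin{equation}\label{eq:B}
\|E\|_X\le\varrho,\qquad(1-\varrho^2)X^{-1}\le B\le X^{-1}.
\end{equation}
The same holds for any coefficients $a_{xy}\ge0$ that satisfy \eqref{eq:A} with $p\in(1,2]$, and then $\varrho=\varrho(d,p,K,\vartheta)$.
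\end{theorem}

\begin{proof}
By Proposition \ref{prop:A1} it suffices to assume \eqref{eq:A}. A step on level $\ell$ replaces an error $w$ by $w-\delta$ with $\delta\in V_\ell$, and
\begin{equation}\label{eq:smooth}
\|w\|_X^2-\|w-\delta\|_X^2\gtrsim|\delta|_\ell^2,\qquad
|\ip{Xw}{\chi}|\lesssim|\delta|_\ell|\chi|_\ell\quad(\chi\in V_\ell).
\end{equation}
For the exact solver this is clear. For Gauss--Seidel the decrease of the energy equals $|\delta|_\ell^2$. The residual is a triangular part of the Galerkin matrix applied to $\delta$, and that matrix has at most $3^d$ entries per row, bounded by $\sqrt{d_\alpha d_\beta}$. For Jacobi the residual has entries $d_\alpha\delta_\alpha/\vartheta$. The decrease is at least $(2/\vartheta-2^d)|\delta|_\ell^2$, because $\|\delta\|_X^2\le2^d|\delta|_\ell^2$.

The matrix $E^*$ describes a sweep from level $J$ to level $0$ with smoothers of the same kind. Let $w^{(J+1)}=w$ and $w^{(\ell)}=w^{(\ell+1)}-\delta_\ell$ be the successive errors in this sweep. Since $w=w^{(\ell+1)}+\sum_{k>\ell}\delta_k$ and $\sum_{\ell<k}w_\ell=w-\Pi_kw$,
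\[
\|w\|_X^2=\sum_\ell\ip{Xw^{(\ell+1)}}{w_\ell}+\sum_k\ip{X\delta_k}{w-\Pi_kw}.
\]
Use \eqref{eq:smooth} and \eqref{eq:I} in the first sum. In the second use \eqref{eq:II} for $k<J$, and $\|\Pi_Jw\|_X\lesssim\|w\|_X$ for $k=J$. This gives
\[
\|w\|_X^2\lesssim\sum_\ell|\delta_\ell|_\ell^2\lesssim\|w\|_X^2-\|E^*w\|_X^2 .
\]
Hence $\|E\|_X=\|E^*\|_X\le\varrho<1$. The bounds on $B$ follow from $I-BX=E^*E$.
\end{proof}

\subsection{Spectral analysis of the Jacobians}

We begin with the arithmetic mean. Writing $D'_x=D'(u_x)$, we have $F'(u)=X+Y$ with
\[
\ip{Yw}{\chi}=\frac12\sum[u]\,(D'_xw_x+D'_yw_y)\,[\chi].
\]

\begin{theorem}\label{th:jac}
Use the arithmetic mean. Let $D$ be convex and continuously differentiable on $(0,\infty)$, with $sD'(s)\le(m-1)D(s)$ for some $m\ge2$. If $u$ is $\Lambda$-admissible, then
\[
\ip{F'(u)w}{w}\ge c_0\|w\|_X^2,\qquad|\ip{F'(u)w}{\chi}|\le C_0\|w\|_X\|\chi\|_X,
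\]
where $c_0=1-\Lambda(m-1)/4$ and $C_0=1+(m-1)(1+\sqrt\Lambda)$. At a solution of \eqref{eq:step} one may take
\[
c_0=\frac{5-m}4,\qquad C_0=2m-1 .
\]
\end{theorem}

\begin{proof}
Fix an edge and put $\zeta=\zeta(u,w)$. Direct expansion shows that
\[
[u]w_x=u_x[w]-\sqrt{u_xu_y}\,\zeta,\qquad[u]w_y=u_y[w]-\sqrt{u_xu_y}\,\zeta .
\]
Let $b=u_xD'_x+u_yD'_y$. By hypothesis $0\le b\le2(m-1)a_{xy}$. Since $D'$ is nondecreasing,
\[
b\ge\tfrac12(u_x+u_y)(D'_x+D'_y)\ge\sqrt{u_xu_y}\,(D'_x+D'_y).
\]
So the edge contributes $\frac b2([w]-\theta\zeta)[\chi]$ to $\ip{Yw}{\chi}$, for some $\theta\in[0,1]$.

Because $([w]-\theta\zeta)[w]\ge-\zeta^2/4$, inequality \eqref{eq:hardy} gives
\[
\ip{Yw}{w}\ge-\frac{m-1}4\sum a_{xy}\zeta^2\ge-\frac{\Lambda(m-1)}4\|w\|_X^2 .
\]
Similarly, the Cauchy--Schwarz inequality and \eqref{eq:hardy} give
\[
|\ip{Yw}{\chi}|\le(m-1)(1+\sqrt\Lambda)\|w\|_X\|\chi\|_X . \qedhere
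\]
\end{proof}

\begin{remark}
The theorem covers $D(s)=ms^{m-1}$ for $m\ge2$. For $m<5$ it yields $\|F'(u)^{-1}\|\le4/(5-m)$ at every solution of \eqref{eq:step}, for all $\DT$ and $h$. The corresponding Euclidean estimate in \citet{DSS} assumes that the gradient of $u$ is Lipschitz.
\end{remark}

We turn to the integral mean. Let $(Aw)_x=\sum_{y\sim x}(w_x-w_y)$, and let $\DD$ and $\GG$ be the diagonal matrices with entries $D(u_x)$ and $G(u_x)$. Then $F(u)=u+A\Phi(u)-f$ and $F'(u)=I+A\DD$. Define the symmetric matrices
\begin{align*}
S&=\GG^{1/2}F'(u)\DD^{-1}\GG^{1/2}=\GG\DD^{-1}+\GG^{1/2}A\GG^{1/2},\\
S_0&=I+\GG^{1/2}A\GG^{1/2}.
\end{align*}
A system with $F'(u)$ is thus a diagonally scaled system with $S$. For a power law, $S$ is a multiple of $\DD^{1/2}F'(u)\DD^{-1/2}$.

\begin{theorem}\label{th:scaled}
Use the integral mean, assume \eqref{eq:H1}, and let $u$ be $\Lambda$-admissible. There are $c,C>0$, depending only on $m$ and $\Lambda$, such that
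\[
cX\le S\le S_0\le CX .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:secant}, $S_0/m\le S\le S_0$, so it is enough to compare $S_0$ with $X$. Put $v=\Phi(u)$, $g=G(u)^{1/2}$ and $\psi=gw$. Then $\ip{S_0w}{w}=\|w\|^2+\sum[\psi]^2$. Orient each edge so that $u_x\ge u_y$. We have
\begin{equation}\label{eq:product}
[\psi]=g_x[w]+(g_x-g_y)w_y,\qquad g_x^2\le a_{xy}\le mg_x^2 .
\end{equation}
For a positive $t$ with $\rho=t_x/t_y\ge1$, the identity $(\rho^{1/2}-\rho^{-1/2})w_y=\rho^{-1/2}[w]-\zeta(t,w)$ implies
\begin{equation}\label{eq:elem}
\max\{1-\rho^{-1},\rho^{1/2}-1\}\,|w_y|\le|[w]|+|\zeta(t,w)| .
\end{equation}

For the upper bound, \eqref{eq:growth} gives $g_y/g_x\ge(u_y/u_x)^m$, whence $g_x-g_y\le mg_x(1-u_y/u_x)$. By \eqref{eq:product} and \eqref{eq:elem} with $t=u$,
\[
|[\psi]|\le(m+1)\sqrt{a_{xy}}\,\big(|[w]|+|\zeta(u,w)|\big).
\]
Now \eqref{eq:hardy} yields $S_0\le CX$.

For the lower bound, \eqref{eq:growth} gives $g_x/g_y\le(v_x/v_y)^{1/2}$. Applying \eqref{eq:elem} to $t=v$ and to $\psi$, we get
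\[
(g_x-g_y)|w_y|=(g_x/g_y-1)|\psi_y|\le|[\psi]|+|\zeta(v,\psi)| .
\]
By \eqref{eq:product}, $a_{xy}[w]^2\le m\,(2|[\psi]|+|\zeta(v,\psi)|)^2$. Admissibility reads $\Lambda\GG^{-1}v+Av\ge0$, so Lemma \ref{lem:hardy} with unit coefficients gives
\[
\sum\zeta(v,\psi)^2\le\sum[\psi]^2+\Lambda\|w\|^2 .
\]
Hence $\sum a_{xy}[w]^2\le10m\sum[\psi]^2+2m\Lambda\|w\|^2$, which proves $cX\le S_0$.
\end{proof}

\subsection{Krylov methods with the V-cycle as preconditioner}

\begin{corollary}\label{cor:krylov}
Let $u$ be $\Lambda$-admissible, and let $B$ be the symmetric cycle for $X(u)$.
\begin{enumerate}
\item Under the hypotheses of Theorem \ref{th:jac}, with $\Lambda(m-1)<4$, the residuals of GMRES for $F'(u)B$ in the $B$ inner product satisfy
\[
\|R_k\|_B\le\big(1-(1-\varrho^2)^2c_0^2/C_0^2\big)^{k/2}\|R_0\|_B .
\]
\item Under the hypotheses of Theorem \ref{th:scaled}, conjugate gradients for $S$ or $S_0$, preconditioned by $B$, converge at a rate depending only on $d,m,\Lambda,\vartheta$.
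\end{enumerate}
In both cases the error is reduced by a fixed factor in $O(N)$ operations.
\end{corollary}

\begin{proof}
The condition $sD'\le(m-1)D$ implies \eqref{eq:H1} by integration, so \eqref{eq:B} holds. By Theorem \ref{th:jac}, the matrix $B^{1/2}F'(u)B^{1/2}$ has norm at most $C_0$ and symmetric part at least $(1-\varrho^2)c_0I$. If a matrix has norm at most $C$ and symmetric part at least $cI$, $c>0$, the GMRES residuals decay at least like $(1-c^2/C^2)^{k/2}$ \citep{EES}. This proves the first statement. The second follows from \eqref{eq:B} and Theorem \ref{th:scaled}.
\end{proof}

For the integral mean, admissibility can be maintained throughout a nonlinear solve, even with inexact linear algebra. We show this with a secant iteration of the classical Ka\v canov type \citep[see][]{Zei}. Write $v^k=\Phi(u^k)$ and $\GG_k=\GG(u^k)$. Start from the constant state $u^0=\|f\|_\infty$. Fix $\varepsilon\in(0,1)$ and put $\eta=\varepsilon v^0/(4m)$. At step $k$, apply preconditioned conjugate gradients to $S_0(u^k)w=\GG_k^{1/2}f$, starting from zero, until $\tilde v=\GG_k^{1/2}w$ satisfies
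\[
\|\tilde v+\GG_k(A\tilde v-f)\|_\infty\le\eta .
\]
Then set $v^{k+1}=\min\{v^k,\tilde v+\eta\}$ componentwise.

\begin{corollary}
Assume \eqref{eq:H1}, and let $u$ solve \eqref{eq:step} with the integral mean. Every $u^k$ is $1$-admissible, and $\|v^k-\Phi(u)\|_\infty\le\varepsilon v^0$ for $k=\lceil m\log(2/\varepsilon)\rceil$. The total number of operations and of evaluations of $D$, $\Phi$ and $\Phi^{-1}$ is
\[
O\Big(N\,\log\frac2\varepsilon\,\log\frac{N(1+D(\|f\|_\infty))}\varepsilon\Big),
\]
where $D$ includes the factor $\DT/h^2$.
\end{corollary}

\begin{proof}
Let $M_k=\GG_k^{-1}+A$. We show by induction that $v^k>0$ and $M_kv^k\ge f$, which gives admissibility. This is clear for $k=0$. The stopping rule gives $M_k(\tilde v+\eta)\ge f$. Since $M_k$ is an irreducible M-matrix, the minimum $v^{k+1}$ of two supersolutions is a positive supersolution. As $\GG_{k+1}\le\GG_k$, we obtain $M_{k+1}v^{k+1}\ge f$.

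Thus $F(u^k)\ge0$, and the maximum principle gives $v^k\ge v:=\Phi(u)$. Moreover,
\[
\GG_kM_k(\tilde v+\eta-v)\le2\eta+\Big(\frac{G(u^k)}{G(u)}-1\Big)v\le2\eta+\Big(1-\frac1m\Big)(v^k-v),
\]
by \eqref{eq:growth} and the concavity of $t^{1-1/m}$. The maximum principle for $I+\GG_kA$ now yields
\[
\|v^{k+1}-v\|_\infty\le2\eta+(1-1/m)\|v^k-v\|_\infty,
\]
and the error bound follows.

Let $G_0=G(\|f\|_\infty)$, so that $I\le S_0(u^k)\le(1+4dG_0)I$. By Corollary \ref{cor:krylov}, after $i$ inner iterations the quantity in the stopping rule is at most $2q^i\sqrt{N(1+4dG_0)}\,v^0$, with a uniform $q<1$. This gives the cost.
\end{proof}

\section{Sharpness of the conditions}\label{sec:sharp}

In this section we use the arithmetic mean and write the factor $\mu=\DT/h^2$ explicitly again.

\subsection{Necessity of the doubling condition}

\begin{theorem}\label{th:doubling}
Suppose that $D$ is not doubling. For every $J\ge1$ and $M\ge1$ there are a time step and a $1$-admissible state for which
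\[
\|E\|_X\ge1-CM^{-1/2},\qquad C=C(d,\vartheta).
\]
\end{theorem}

\begin{proof}
There is $s>0$ such that $s'=(1+1/M)s$ satisfies $D(s')>MD(s)$. Otherwise, iterating the opposite inequality would show that $D$ is doubling. Choose $\DT$ so that $\mu D(s')=M$. Set $u_x=s$ if $x_1\equiv0$ or $1\pmod4$, and $u_x=s'$ otherwise.

In direction $\ee_1$, the edges starting at $x_1\equiv0\pmod4$ have coefficient less than $1$; we call them weak. All other edges in this direction have coefficients in $[M/2,M]$. A node with value $s$ has exactly one neighbour with value $s'$, so there $(Xu)_x\ge s-M(s'-s)=0$. At the other nodes $u$ is maximal. Hence $u$ is $1$-admissible.

Let $w_x=1$ if $x_1\equiv1,2,3,4\pmod8$, and $w_x=-1$ otherwise. Then $\|w\|_X^2\ge N$. Since $w$ jumps only across weak edges, $|(Xw)_x|\le3$. Every diagonal entry of $X$ is at least $M/2$. By the first inequality in \eqref{eq:smooth}, whose proof does not use \eqref{eq:A}, the correction $\delta$ on the finest level satisfies
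\[
|\delta|_0^2\le C\ip{Xw}{\delta}\le C\sqrt{N/M}\,|\delta|_0 .
\]
Thus $\|\delta\|_X\le C\sqrt{N/M}$.

Next let $\chi\in V_1$. The difference $\nabla_1\chi$ takes the same value on a weak edge and on the edge following it. Therefore $\|\nabla_1\chi\|^2\le(4/M)\|\chi\|_X^2$. The vector $Xw$ sums to zero over any eight consecutive nodes in direction $\ee_1$, so
\[
|\ip{Xw}{\chi}|\le C\sum_x|\nabla_1\chi|\le C\sqrt{N/M}\,\|\chi\|_X .
\]
The $X$-orthogonal projection of $w-\delta$ on $V_1$ thus has norm at most $C\sqrt{N/M}$. The remaining part of the cycle is nonexpansive and fixes the orthogonal complement of $V_1$. It therefore changes $w-\delta$ by at most twice this norm, and $\|Ew-w\|_X\le CM^{-1/2}\|w\|_X$.
\end{proof}

\begin{remark}
The theorem applies, for example, to $D(s)=e^{-1/s}$, $D(s)=(s-1)_+$ and $D(s)=e^s$. If admissibility is dropped, the same construction with $s'/s$ large works for every porous medium exponent $m>1$. The hypothesis on the state in Theorem \ref{th:mg} therefore cannot simply be omitted.
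\end{remark}

\subsection{The critical exponent}

\begin{theorem}\label{th:five}
Let $D(s)=ms^{m-1}$ with $m\ge5$, and let $\DT=1$. For every $\varepsilon>0$ there are a grid, a $1$-admissible state $u$ and a vector $w\ne0$ with
\[
\|F'(u)w\|\le\varepsilon\|w\| .
\]
The spectral condition numbers of $X^{-1/2}F'(u)X^{-1/2}$ and $B^{1/2}F'(u)B^{1/2}$ are unbounded over the admissible states.
\end{theorem}

\begin{proof}
All functions will depend only on the first physical coordinate $\xi\in[-\frac12,\frac12]$. For $0<c<4/3$ and $\delta>0$ define $U>0$ by
\[
D(U(\xi))=c(\delta^2+\xi^2).
\]
With $q=2/(m-1)\le1/2$ we have $D(U)U'=cq\xi U$. Consequently
\[
(D(U)U')'=cq\Big(1+\frac{q\xi^2}{\delta^2+\xi^2}\Big)U\le\frac{3c}4\,U .
\]
Let $u$ be the sampling of $U$. Since $3c/4<1$, consistency of the scheme gives $X(u)u>0$ at the nodes with $|\xi|<\frac12$ once $h$ is small. At $\xi=\pm\frac12$ the same inequality holds because $u$ is maximal there. So $u$ is $1$-admissible.

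Let $w$ be the sampling of $W\in C_c^\infty(0,\frac12)$. As $h\to0$, $F'(u)w$ converges uniformly to $W-(D(U)W)''$. As $\delta\to0$ and $c\to4/3$, this function converges uniformly to $W-\frac43(\xi^2W)''$. For $W(\xi)=\xi^{-1/2}H(\log\xi)$ we compute
\[
W-\tfrac43(\xi^2W)''=-\tfrac43\,\xi^{-1/2}(2H'+H'')(\log\xi).
\]
The ratio of the $L^2$ norms of this function and of $W$ is $\frac43\|2H'+H''\|_{L^2}/\|H\|_{L^2}$. It tends to zero if $H(t)=H_0(t/T)$ with $0\ne H_0\in C_c^\infty(-2,-1)$ and $T\to\infty$. Choosing first $T$, then $c$ and $\delta$, and finally $h$ proves the first assertion.

Since $X\ge I$, we have $\|F'(u)w\|_{X^{-1}}\le\varepsilon\|w\|_X$. The smallest singular value of $X^{-1/2}F'(u)X^{-1/2}$ is therefore at most $\varepsilon$. The largest is at least $1$, because $\ip{F'(u)\mathbf1}{\mathbf1}=\|\mathbf1\|_X^2$. The statement for $B$ follows from \eqref{eq:B}.
\end{proof}

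\section{Other boundary conditions}\label{sec:bc}

Consider the cube with grid $\{0,\dots,n/2\}^d$, and reflect the coefficients evenly across its faces. The vertex-centred no-flux matrix, with the trapezoidal inner product, is the restriction of the periodic matrix to even vectors. The homogeneous Dirichlet matrix is its restriction to odd vectors. The operators $\Pi_\ell$ commute with the reflections, so \eqref{eq:I} and \eqref{eq:II} hold in both subspaces. The proof of Theorem \ref{th:mg} therefore applies whenever the reflected coefficients satisfy \eqref{eq:A}.

With no-flux conditions, the even reflection of an admissible state is admissible. Theorems \ref{th:mg}, \ref{th:jac} and \ref{th:scaled} then hold without change.

Now take homogeneous Dirichlet conditions and the arithmetic mean, and require $u>0$ and \eqref{eq:adm} at the interior nodes. Theorem \ref{th:jac} remains valid: on edges that touch the boundary, its proof and that of Lemma \ref{lem:hardy} work with $\zeta=0$. Theorem \ref{th:mg} remains valid provided that
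\begin{equation}\label{eq:dry}
\mu D(u_x)\le\Lambda\quad\text{at the interior nodes adjacent to the boundary.}
\end{equation}
This expresses that the solution has not yet reached the boundary.

To prove the last claim, give each boundary node the value of the nearest interior node $x$, and reflect evenly. At $x$ and at its copies, the sum in \eqref{eq:adm} differs from the original sum at $x$ by the omission of at most $2d$ terms. By \eqref{eq:dry}, each of these terms is at most $\Lambda u_x$. The extended state is thus $(1+2d)\Lambda$-admissible, and its coefficients satisfy \eqref{eq:A}. They agree with the Dirichlet coefficients up to a factor $2$, except on edges inside the boundary, which play no role for odd vectors.

\section{Conclusions and future developments}\label{sec:end}

The success of standard multigrid on implicit degenerate diffusion comes from the sign condition $X(u)u\ge0$, and needs neither a smooth solution nor a small time step. Through the weak Harnack inequality this condition controls the V-cycle. Through a Hardy inequality it controls the Jacobian. For arithmetic averaging, the doubling property of $D$ and the exponent $m=5$ are the exact limits of the two conclusions.

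Several questions remain open. For $m\ge5$ we have shown that the condition number is unbounded, but we have no lower bound on the number of GMRES iterations. Our cycle is built from $X$, and we have not analysed Galerkin coarsening of the nonsymmetric Jacobian itself, which \citet{DSS} also test. We make no claim about Newton iterates that are neither admissible nor covered by \eqref{eq:A}. Unstructured finite element meshes, and Dirichlet conditions without \eqref{eq:dry}, are the natural next cases.

\end{document}
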